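# Distinguishing Digraphs under the Agreement Protocol by Counting Walks

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

A theorem of Rahimian, Ajorlou and Aghdam concerns two unweighted digraphs on the same finite vertex set, each running the agreement protocol. If an observed agent responds identically in both for every initial condition, then each vertex has the same distance to that agent, and the same number of shortest paths to it, in both digraphs. This note proves the theorem in one paragraph, directly from the protocol. Adding loops until all in-degrees are equal changes neither the dynamics nor the shortest paths, and afterwards the observed response counts walks. No determinants, signed sums or asymptotic expansions are needed. The same count gives an exact criterion for distinguishability and recovers the determinant lemma behind the original proof. It also decides the detectability of any set of failed links that contains no directed cycle.

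## I. INTRODUCTION

In a network governed by the agreement protocol, each agent moves its state toward the states of the agents from which it receives information [2]. A link failure alters these dynamics, but an observer of a single agent may be unable to notice the change. It is therefore useful to know which features of the network are determined by one agent's response. The main theorem of Rahimian, Ajorlou and Aghdam [1, Theorem 3] identifies two: the distances to the observed agent and the numbers of shortest paths to it. Their proof passes to Laplace transforms and expands the minors of the transformed Laplacian over permutations.

The connection between Laplacian dynamics and shortest paths has been studied from several directions. Relative degrees and gains of consensus transfer functions are treated in [3, 4], and a nonlinear version appears in [5]. In [6], powers of the Laplacian are expanded to locate their first nonzero entries. For undirected graphs, the order of vanishing of the heat kernel at time zero is found in [7], and Steinerberger [8] obtains the leading coefficient by induction on the distance. The closest work is that of Rahimian and Preciado [9, 10], who express derivatives of the response as sums over weighted walks. In [9], each vertex carries a loop whose weight is minus its in-degree. A proof of the theorem along any of these lines first identifies a leading term, and then compares it between the two digraphs.

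This note removes the need to identify a leading term. The negative loop weights are replaced by ordinary loops, in numbers that make all in-degrees equal, and the response then determines the number of walks of *every* length. Equalizing degrees is an old device. It is the uniformization of Markov chains due to Jensen [11], and Chebotarev [12] attaches loops in this way to relate forest distances to walk distances. The contribution here is its use to simplify the proof of the theorem.

Section II fixes the notation. Section III proves the theorem, compares the proof with earlier arguments, and draws two corollaries. Link failures are treated in Section IV, and Section V concludes.

## II. PRELIMINARIES AND NOTATION

The $(i,j)$ entry of a matrix $M$ is written $[M]_{ij}$, and $\boldsymbol{\sigma}(\nu_j)$ is the $j$-th standard basis vector of $\mathbb{R}^n$.

### 2.1. Digraphs, Walks and Paths

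A digraph $\mathcal{G}=(\mathcal{V},\mathcal{E})$ has vertices $\mathcal{V}=\{\nu_1,\ldots,\nu_n\}$ and edges $\mathcal{E}\subseteq\mathcal{V}\times\mathcal{V}$. The edge $(\tau,\nu)$ has *tail* $\tau$ and *head* $\nu$, and it is a *loop* if $\tau=\nu$. Loops play no part in the protocol or in the theorem, so $\mathcal{G}$ is taken to have none. No connectivity is assumed.

A $\tau\nu$ *walk* of length $k\geqslant 0$ is a sequence of $k$ consecutive edges leading from $\tau$ to $\nu$. It is a *path* if it repeats no vertex. The *distance* $\mathrm{d}(\tau,\nu)$ is the least length of a $\tau\nu$ path, and $\mathrm{c}(\tau,\nu)$ is the number of paths of that length. If there is no such path, then $\mathrm{d}(\tau,\nu)=\infty$ and $\mathrm{c}(\tau,\nu)=0$. Otherwise $\tau$ is said to *reach* $\nu$. In particular, each vertex reaches itself.

Let $\hat{\mathcal{G}}$ be obtained from $\mathcal{G}$ by attaching loops until every vertex is the head of exactly $n$ edges. Several loops at one vertex count as different edges. The number of $\tau\nu$ walks of length $k$ in $\hat{\mathcal{G}}$ is denoted by $\mathrm{w}_k(\tau,\nu)$. When two digraphs $\mathcal{G}_1,\mathcal{G}_2$ are compared, their quantities are written $\mathrm{d}^l$, $\mathrm{c}^l$, $\mathrm{w}^l_k$, $l=1,2$.

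### 2.2. The Agreement Protocol

Each vertex $\nu_p$ carries an agent with scalar state $x_p$, which evolves by

$$\dot{x}_p=\sum_{(\nu_q,\nu_p)\in\mathcal{E}}(x_q-x_p). \tag{1}$$

In matrix form this is $\dot{\mathbf{x}}=-\mathcal{L}(\mathcal{G})\mathbf{x}$, where $\mathcal{L}(\mathcal{G})$ is the in-degree Laplacian. The system is linear with constant coefficients, so its solutions are entire functions of $t$.

## III. DISTINGUISHABILITY FROM A SINGLE AGENT

The following notion is taken from [1].

**Definition 1** *Two digraphs on $\mathcal{V}$ are* distinguishable from $x_i$ *if some common initial condition $\mathbf{x}(0)\in\mathbb{R}^n$ gives different functions $x_i(t)$, $t>0$, in the two digraphs.*

**Example 1** *Let $n=2$ and $\mathbf{x}(0)=\boldsymbol{\sigma}(\nu_2)$. If the only edge is $(\nu_2,\nu_1)$, then $x_1(t)=1-e^{-t}$. Its derivatives at zero, $0,1,-1,1,\ldots$, are not counts. However, the $k$-th derivative of $e^{2t}x_1(t)$ at zero is $2^k-1$. This is the number of $\nu_2\nu_1$ walks of length $k$ once two loops are placed at $\nu_2$ and one at $\nu_1$.*

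### 3.1. The Main Theorem

**Theorem 1** ([1, Theorem 3]) *If two digraphs $\mathcal{G}_1$ and $\mathcal{G}_2$ on $\mathcal{V}$ are not distinguishable from $x_i$ under the protocol (1), then for every $\nu\in\mathcal{V}$,*

$$\mathrm{d}^1(\nu,\nu_i)=\mathrm{d}^2(\nu,\nu_i)\qquad\text{and}\qquad \mathrm{c}^1(\nu,\nu_i)=\mathrm{c}^2(\nu,\nu_i).$$

**Proof:** Add loops to each digraph until every vertex has $n$ incoming edges. A loop contributes $x_p-x_p=0$ to (1), so the protocol is unchanged, and it now reads

$$\Big(\frac{d}{dt}+n\Big)x_p=\sum_{(\nu_q,\nu_p)}x_q, \tag{2}$$

with one term for each edge into $\nu_p$, loops included. Thus each application of $\frac{d}{dt}+n$ steps back along an edge in all possible ways, and $k$ applications give

$$\Big(\frac{d}{dt}+n\Big)^{k}x_i=\sum_{j=1}^{n}\mathrm{w}_k(\nu_j,\nu_i)\,x_j. \tag{3}$$

Take $\mathbf{x}(0)=\boldsymbol{\sigma}(\nu)$ and let $t\to0^+$. The left side is the same for both digraphs, and the right side becomes $\mathrm{w}_k(\nu,\nu_i)$. Hence $\hat{\mathcal{G}}_1$ and $\hat{\mathcal{G}}_2$ have equally many $\nu\nu_i$ walks of each length. In particular, either neither has any, or their shortest ones agree in length and in number. A shortest walk repeats no vertex, so these are exactly the shortest $\nu\nu_i$ paths of $\mathcal{G}_1$ and $\mathcal{G}_2$. ∎

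The original proof uses the Laplace transform, the adjugate formula and a permutation expansion of minors, none of which appears above. The shortest alternative known to the author is the one indicated at the end of [8], which can be carried out with the weighted walks of [9]. It rests on a separate lemma about $[(-\mathcal{L})^k]_{ij}$. This entry is expanded as a signed sum, shown to vanish for $k<\mathrm{d}(\nu_j,\nu_i)$, and evaluated at $k=\mathrm{d}(\nu_j,\nu_i)$, where it is found to be nonzero. Only then can the two digraphs be compared.

That route is already short, and it shares with the present one the observation that shortest walks avoid loops. The saving is that a single substitution replaces the lemma. Identity (3) has no signs, no remainder and no cases depending on the distance. The digraphs are compared before distances are mentioned, and the conclusion follows from the meaning of "shortest".

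### 3.2. Two Consequences of the Walk Count

Unlike a leading term, the walk counts retain all the information in the response. This gives a combinatorial form of the usual algebraic test for equality of outputs (see, e.g., [13]).

**Corollary 1** *Two digraphs on $\mathcal{V}$ are not distinguishable from $x_i$ if and only if $\mathrm{w}^1_k(\nu,\nu_i)=\mathrm{w}^2_k(\nu,\nu_i)$ for all $\nu\in\mathcal{V}$ and all $k\geqslant0$.*

**Proof:** Necessity was shown in the proof of Theorem 1. For sufficiency, note that the left side of (3) at $t=0$ is the $k$-th derivative of the entire function $e^{nt}x_i(t)$ at zero. Equal walk counts therefore give equal Taylor series for every $\mathbf{x}(0)$. ∎

The determinant lemma from which the theorem was first deduced [1, Lemma 1] also follows, with the sign made explicit.

**Corollary 2** *Let $H=sI+\mathcal{L}(\mathcal{G})$, and for $i\neq j$ let $C_{ij}$ be $H$ with row $i$ and column $j$ deleted. If $\nu_i$ reaches $\nu_j$, then the leading term of the polynomial $\det(C_{ij})$ is*

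$$(-1)^{i+j}\,\mathrm{c}(\nu_i,\nu_j)\,s^{\,n-1-\mathrm{d}(\nu_i,\nu_j)}.$$

*Otherwise $\det(C_{ij})\equiv0$.*

**Proof:** By (2), $\hat{A}=nI-\mathcal{L}(\mathcal{G})$ is the adjacency matrix of $\hat{\mathcal{G}}$, so $[\hat{A}^k]_{ji}=\mathrm{w}_k(\nu_i,\nu_j)$. Since $H=(s+n)I-\hat{A}$, Cramer's rule and the geometric series give, for large $|s|$,

$$(-1)^{i+j}\,\frac{\det(C_{ij})}{\det(H)}=[H^{-1}]_{ji}=\sum_{k\geqslant0}\frac{\mathrm{w}_k(\nu_i,\nu_j)}{(s+n)^{k+1}}.$$

The series vanishes if $\nu_i$ does not reach $\nu_j$. Otherwise its first nonzero numerator is $\mathrm{c}(\nu_i,\nu_j)$, at $k=\mathrm{d}(\nu_i,\nu_j)$. As $\det(H)$ is monic of degree $n$, letting $s\to\infty$ proves the claim. ∎

## IV. DETECTABILITY OF JOINT LINK FAILURES

As in [1], a set $\mathcal{F}\subseteq\mathcal{E}$ of links is *jointly detectable* from $x_i$ if $\mathcal{G}_1=(\mathcal{V},\mathcal{E})$ and $\mathcal{G}_2=(\mathcal{V},\mathcal{E}\setminus\mathcal{F})$ are distinguishable from $x_i$. In the looped digraphs, a failure simply replaces each failed link by a loop at its head.

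**Proposition 1** *Suppose that $\mathcal{F}$ contains no directed cycle. Then $\mathcal{F}$ is jointly detectable from $x_i$ if and only if the head of some link in $\mathcal{F}$ reaches $\nu_i$ in $\mathcal{G}_1$.*

**Proof:** If no such head reaches $\nu_i$, then no walk ending at $\nu_i$ in either looped digraph visits one. These walks are therefore the same in both, and $\mathcal{F}$ is not jointly detectable by Corollary 1.

Conversely, start from a failed link whose head reaches $\nu_i$, and follow failed links backward for as long as possible. Since $\mathcal{F}$ has no cycle, this ends at some $(\tau,\nu)\in\mathcal{F}$ such that $\nu$ reaches $\nu_i$ in $\mathcal{G}_1$ and no failed link has head $\tau$. Thus $\tau$ has equally many loops in $\hat{\mathcal{G}}_1$ and $\hat{\mathcal{G}}_2$.

Suppose that $\mathcal{F}$ is not jointly detectable. By Corollary 1, the counts of walks to $\nu_i$ agree in the two looped digraphs. Sorting the walks from $\tau$ by their first edge then gives

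$$0=\mathrm{w}^1_{k+1}(\tau,\nu_i)-\mathrm{w}^2_{k+1}(\tau,\nu_i)=\sum_{\mu:\,(\tau,\mu)\in\mathcal{F}}\mathrm{w}^1_k(\mu,\nu_i)\geqslant \mathrm{w}^1_k(\nu,\nu_i).$$

The last quantity is positive for $k=\mathrm{d}^1(\nu,\nu_i)$, a contradiction. ∎

Links with a common head contain no cycle, so Proposition 1 covers the nonempty failure sets of [1, Proposition 2] without requiring an out-branching root. The next example shows that the hypothesis on cycles cannot be dropped.

**Example 2** *In the complete digraph on three vertices, let $\mathcal{F}=\{(\nu_2,\nu_3),(\nu_3,\nu_2)\}$ and put $y=x_2+x_3$. Both before and after the failure, $\dot{x}_1=y-2x_1$ and $\dot{y}=2x_1-y$. Hence $\mathcal{F}$ is not jointly detectable from $x_1$, although both heads reach $\nu_1$.*

## V. CONCLUSIONS

For the unweighted agreement protocol, equalizing in-degrees with loops turns the response of an agent into a count of the walks that end at it. The theorem of [1] is the statement that equal counts have equal first nonzero terms. The full sequence of counts characterizes distinguishability and settles the detectability of failure sets without directed cycles.
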